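\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dep}{\varepsilon_{\mathcal{W}_2}}
\newcommand{\dast}{\leq_{\textnormal{d-ast}}}

\begin{document}

\title[Departure-based ordering of distorted processes]{A short proof of the departure-based ordering theorem for distorted processes, with the endpoint condition it requires}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ghosh and Nanda (2021) stated sufficient conditions for the departure-based asymptotic stochastic order between two processes obtained by distorting two continuous, strictly increasing cdfs with finite second moments. We give a short proof of their theorem, based on Fatou's lemma, after adding one condition on the derivatives of the distortion functions at $0$ and $1$. The addition cannot be avoided. The printed statement has a counterexample, and under its hypotheses the added condition is necessary and sufficient for the conclusion to hold for all admissible pairs of cdfs. Their geometric bound for order statistics is reproved under its original hypotheses. As applications, we obtain convergence rates for mixtures of order statistics and for record values when the two cdfs are suitably ordered near the relevant quantiles.
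\end{abstract}

\maketitle

\section{Introduction}

A random variable $X$ is smaller than $Y$ in the usual stochastic order when their cdfs satisfy $F_X\geq F_Y$, or equivalently when their quantile functions satisfy $F_X^{-1}\leq F_Y^{-1}$ (see Shaked and Shanthikumar \cite{SS}). A single crossing destroys this relation, however slight the violation, so it is useful to measure how badly the order fails. Leshno and Levy \cite{LL} used the fraction of the area between the cdfs on which the inequality is violated. Del Barrio, Cuesta-Albertos and Matr\'an \cite{BCM} introduced the quadratic analogue
\begin{equation}\label{eq:index}
\dep(F_X,F_Y)=\frac{\int_0^1\big(F_X^{-1}(u)-F_Y^{-1}(u)\big)_+^2\,du}{\int_0^1\big(F_X^{-1}(u)-F_Y^{-1}(u)\big)^2\,du},
\end{equation}
whose denominator is the squared $L_2$-Wasserstein distance. For a recent discussion of such ratios, see M\"uller and Wiesel \cite{MW}. Continuing their work in \cite{GNa}, Ghosh and Nanda \cite{GN} compare two stochastic processes by asking whether \eqref{eq:index} tends to zero as time increases.

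Sample maxima illustrate the idea. Passing from $F_X,F_Y$ to $F_X^n,F_Y^n$ inserts the weight $nu^{n-1}$ into both integrals in \eqref{eq:index}, so violations in the lower part of the distributions count for less and less. The main theorem of \cite{GN}, Theorem 4.2 there, replaces $u^n$ by a general family of distortion functions $\phi_t$, that is, nondecreasing functions with $\phi_t(0)=0$ and $\phi_t(1)=1$. The derivatives $\phi_t'$ are assumed to be increasingly peaked around finitely many levels $\gamma_1<\dots<\gamma_p$, and eventually convex away from them. The cdfs are assumed to be suitably ordered near these levels. These are conditions (C1)--(C4), (A1) and (A2) of Section \ref{sec:general}. The asserted conclusion is that $\dep(\phi_t(F_X),\phi_t(F_Y))\to0$.

As printed, that theorem is false (Example \ref{ex:counter}), because its hypotheses need not control $\phi_t'(0)$ and $\phi_t'(1)$. We prove it with an added endpoint condition (C5), and we show that no weaker condition on the family would do. If the family satisfies (C1)--(C4), the conclusion holds for all continuous, strictly increasing cdfs with finite second moments satisfying (A1) and (A2) if and only if (C5) holds (Theorem \ref{thm:main} and Proposition \ref{prop:sharp}). Condition (C5) is void when $\gamma_1=0$ and $\gamma_p=1$, and it holds for every family to which the theorem is applied in \cite{GN}.

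The argument in \cite{GN}, the only earlier one we know, estimates the denominator through a pointwise lower bound for $\phi_t'$ on auxiliary intervals. This takes a lemma on minima of convex functions, an auxiliary parameter, two cases in each gap between consecutive levels, and explicit constants. None of these is needed here. Fatou's lemma shows at once that the denominator outgrows the values of $\phi_t'$ at finitely many points, and these values bound the numerator. We keep from \cite{GN} the change of variables, the division into gaps, and the bound of a convex function by its endpoint values. The use of Fatou's lemma on the denominator of a ratio of integrals is borrowed from proofs of posterior consistency (see Schwartz \cite{Sch} and Barron, Schervish and Wasserman \cite{BSW}). No result of these papers is assumed.

We use the following notation. A \emph{baseline cdf} is continuous and strictly increasing on $\mathbb{R}$ and has a finite second moment. Equivalently, its quantile function is a square-integrable increasing bijection from $(0,1)$ onto $\mathbb{R}$. From now on $F_X$ and $F_Y$ are baseline cdfs, and
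\[
D=F_X^{-1}-F_Y^{-1},\quad A_0=\{D>0\},\quad A_2=\{D\neq0\},\quad \mu(du)=D(u)^2\,du.
\]
The sets $A_0\subseteq A_2\subseteq(0,1)$ are open. The measure $\mu$ is finite, has no atoms, and gives positive mass to every open interval that meets $A_2$. For $\gamma\in[0,1]$, with $\sup\emptyset=0$ and $\inf\emptyset=1$, put
\begin{align*}
\bar c_\gamma&=\sup\big(A_0\cap(0,\gamma)\big),& \bar d_\gamma&=\inf\big(A_0\cap(\gamma,1)\big),\\
\bar a_\gamma&=\sup\big(A_2\cap(0,\gamma)\big),& \bar b_\gamma&=\inf\big(A_2\cap(\gamma,1)\big).
\end{align*}
The increasing bijection $F_X$ carries $\{F_X<F_Y\}$ onto $A_0$ and $\{F_X\neq F_Y\}$ onto $A_2$. Hence these four numbers are the ones written $F_X(c_\gamma)$, $F_X(d_\gamma)$, $F_X(a_\gamma)$ and $F_X(b_\gamma)$ in \cite{GN}. The values $\phi'(0)$ and $\phi'(1)$ are one-sided limits of $\phi'$.

Section \ref{sec:order} recalls the order and expresses \eqref{eq:index} in terms of $\mu$. Section \ref{sec:os} treats order statistics. Section \ref{sec:general}, which can be read directly after Section \ref{sec:order}, contains the counterexample, the main theorem and its converse. Section \ref{sec:app} deals with mixtures of order statistics and with record values.

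\section{Departure-based asymptotic stochastic order under distortion}\label{sec:order}

Let $T\subseteq\mathbb{R}$ be unbounded above. Limits and the symbols $O$ and $o$ refer to $t\to\infty$ in $T$. As in \cite{GN}, the ratio \eqref{eq:index} is taken to be $0$ if its denominator vanishes and $1$ if its numerator is infinite.

\begin{definition}[\cite{GN}]
For processes $\{X_t:t\in T\}$ and $\{Y_t:t\in T\}$, write $X_t\dast Y_t$ if $\dep(F_{X_t},F_{Y_t})\to0$.
\end{definition}

We consider distortion functions $\phi$ for which $\phi(F_X)$ is the cdf of a real random variable. This forces $\phi$ to be continuous on $[0,1]$ whenever it is continuous on $(0,1)$.

\begin{lemma}\label{lem:ratio}
Let such a $\phi$ be strictly increasing, and continuously differentiable on $(0,1)$. If $A_0=\emptyset$, then $\dep(\phi(F_X),\phi(F_Y))=0$. Otherwise
\begin{equation}\label{eq:ratio}
\dep(\phi(F_X),\phi(F_Y))=\frac{\int_{A_0}\phi'\,d\mu}{\int_0^1\phi'\,d\mu},
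\end{equation}
and the denominator is positive.
\end{lemma}

\begin{proof}
The quantile functions of $\phi(F_X)$ and $\phi(F_Y)$ differ by $D(\phi^{-1}(v))$. Substitute $v=\phi(u)$ in both integrals of \eqref{eq:index}. For positivity, note that $\phi'$ is continuous, nonnegative, and not identically zero on any interval in $A_0$.
\end{proof}

We may therefore assume $A_0\neq\emptyset$ whenever we bound $\dep$. For a family $\{\phi_t\}$, we denote the denominator in \eqref{eq:ratio} by $W_t=\int_0^1\phi_t'\,d\mu$.

\section{Departure-based ordering of order statistics}\label{sec:os}

Let $\gamma,\gamma_n\in[0,1]$ with $|\gamma_n-\gamma|=O(1/n)$, and put $k_n=\lfloor(n-1)\gamma_n\rfloor$. The order statistic $X_{k_n+1:n}$ of a random sample of size $n$ from $F_X$ has cdf $\phi_n(F_X)$, where
\begin{equation}\label{eq:beta}
\phi_n'(u)=\kappa_n\,u^{k_n}(1-u)^{n-1-k_n}
\end{equation}
and $\kappa_n$ is a normalizing constant. Put $H(u)=u^\gamma(1-u)^{1-\gamma}$.

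The following is Theorem 3.9 of \cite{GN}, which needs no correction. Here our proof is a condensed form of theirs.

\begin{theorem}\label{thm:os}
Let $F_X$ and $F_Y$ be baseline cdfs. Assume that $\bar c_\gamma<\bar a_\gamma$ if $A_0$ meets $(0,\gamma)$, and that $\bar b_\gamma<\bar d_\gamma$ if $A_0$ meets $(\gamma,1)$. Put
\[
z_\epsilon=\max\left\{\frac{H(\bar c_\gamma)}{H(\bar a_\gamma-\epsilon)},\ \frac{H(\bar d_\gamma)}{H(\bar b_\gamma+\epsilon)}\right\},
\]
where the first quotient is replaced by $0$ if $A_0$ misses $(0,\gamma)$, and the second if $A_0$ misses $(\gamma,1)$. For every $\epsilon>0$ that keeps the remaining arguments of $H$ in $(0,1)$, there is a constant $C_\epsilon$ such that
\[
\dep(F_{X_{k_n+1:n}},F_{Y_{k_n+1:n}})\leq C_\epsilon\,z_\epsilon^{\,n-1}\quad\text{for all }n.
\]
Moreover $z_\epsilon<1$ for small $\epsilon$, so $X_{k_n+1:n}\dast Y_{k_n+1:n}$.
\end{theorem}

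\begin{proof}
Since $k_n-(n-1)\gamma$ is bounded, \eqref{eq:beta} shows that $\phi_n'(u)$ lies between two positive multiples of $\kappa_nH(u)^{n-1}$ for each fixed $u\in(0,1)$.

Suppose that $A_0$ meets $(0,\gamma)$. By the definition of $\bar a_\gamma$, the set $A_2$ contains a compact interval $K$ of positive length lying strictly between $\max\{\bar c_\gamma,\bar a_\gamma-\epsilon\}$ and $\gamma$. The function $\phi_n'$ increases up to $k_n/(n-1)$, which tends to $\gamma$. For large $n$ it therefore increases on $(0,\max K]$, and
\[
\frac1{W_n}\int_{A_0\cap(0,\gamma)}\phi_n'\,d\mu\leq\frac{\mu((0,1))\,\phi_n'(\bar c_\gamma)}{\mu(K)\,\phi_n'(\bar a_\gamma-\epsilon)}=O(z_\epsilon^{\,n-1}).
\]
The set $A_0\cap(\gamma,1)$ is symmetric, so Lemma \ref{lem:ratio} gives the bound for large $n$. Since $z_\epsilon>0$ when $A_0\neq\emptyset$, the finitely many other $n$ are absorbed into $C_\epsilon$. The last assertion holds because $H$ is strictly increasing on $(0,\gamma)$ and strictly decreasing on $(\gamma,1)$.
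\end{proof}

\section{Departure-based ordering of distorted processes}\label{sec:general}

Let $X_t$ and $Y_t$ have cdfs $\phi_t(F_X)$ and $\phi_t(F_Y)$. Fix levels $0\leq\gamma_1<\dots<\gamma_p\leq1$ and positive numbers $\delta_1,\dots,\delta_p$. As in \cite{GN}, we take $\delta_i$ and $\delta_{i+1}$ smaller than $(\gamma_{i+1}-\gamma_i)/2$. We call
\[
L_i=(\gamma_i-\delta_i,\gamma_i)\cap(0,1),\qquad R_i=(\gamma_i,\gamma_i+\delta_i)\cap(0,1)
\]
the \emph{windows} of $\gamma_i$. The hypotheses of \cite{GN} on the distortion functions are the following.
\begin{enumerate}
\item[(C1)] For large $t$, $\phi_t$ is strictly increasing on $[0,1]$.
\item[(C2)] For large $t$, $\phi_t$ is continuously differentiable on $(0,1)$.
\item[(C3)] For each $i$ and all $a,b\in[0,1]$ with $\gamma_i-\delta_i\leq a<b<\gamma_i$ or $\gamma_i<b<a\leq\gamma_i+\delta_i$, we have $\phi_t'(a)/\phi_t'(b)\to0$.
\item[(C4)] On each fixed closed subinterval of $[0,1]$ that contains no $\gamma_i$, the function $\phi_t'$ is convex for large $t$.
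\end{enumerate}
Condition (C3) presupposes that $\phi_t'(b)>0$ for large $t$, for each $b$ in a window. The hypotheses on the baseline cdfs are that, for every $i$,
\begin{enumerate}
\item[(A1)] $\max\{\bar c_{\gamma_i},\gamma_i-\delta_i\}<\bar a_{\gamma_i}$ if $A_2$ meets $(0,\gamma_i)$;
\item[(A2)] $\bar b_{\gamma_i}<\min\{\bar d_{\gamma_i},\gamma_i+\delta_i\}$ if $A_2$ meets $(\gamma_i,1)$.
\end{enumerate}
Theorem 4.2 of \cite{GN} asserts that these six conditions imply $X_t\dast Y_t$. They do not, even when the distributions $\phi_t$ concentrate at the given levels.

\begin{example}\label{ex:counter}
Take $T=\mathbb{N}$, $p=1$, $\gamma_1=1$, $\delta_1=2/5$ and
\[
\phi_n(u)=\frac{(3u-1)^{2n+1}+1}{2^{2n+1}+1}.
\]
Then $\phi_n'$ is a positive multiple of $(3u-1)^{2n}$, so (C1)--(C4) hold. Also $\phi_n(u)\to0$ for every $u<1$. Let $F_Y^{-1}(u)=\ln(u/(1-u))$ and $F_X^{-1}=F_Y^{-1}+D$, where
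\[
D(u)=\begin{cases}\frac13\sin(3\pi u)&\text{if }0<u\leq\frac23,\\ 0&\text{if }\frac23<u<1.\end{cases}
\]
Since $(F_Y^{-1})'\geq4$ and $D$ is $\pi$-Lipschitz, $F_X$ and $F_Y$ are baseline cdfs. Each $\phi_n'$ is bounded, so $X_n$ and $Y_n$ have finite second moments as well. We have $A_0=(0,1/3)$, $\bar c_{\gamma_1}=1/3$ and $\bar a_{\gamma_1}=2/3>3/5$. Thus (A1) holds, and (A2) is void. But $D^2\phi_n'$ vanishes outside $(0,2/3)$ and is symmetric about $1/3$. By \eqref{eq:ratio}, $\dep(F_{X_n},F_{Y_n})=1/2$ for every $n$.
\end{example}

The argument in \cite{GN} adjoins the points $\gamma_0=0$ and $\gamma_{p+1}=1$, and uses at these points hypotheses that were assumed only at $\gamma_1,\dots,\gamma_p$. What is missing is the following condition.
\begin{enumerate}
\item[(C5)] If $\gamma_1>0$, then $\phi_t'(0)=O(\max_{s\in S}\phi_t'(s))$ for every finite set $S\subset(0,1)$ that meets each window to the left of $\gamma_p$. If $\gamma_p<1$, then $\phi_t'(1)=O(\max_{s\in S}\phi_t'(s))$ for every finite set $S\subset(0,1)$ that meets each window to the right of $\gamma_1$.
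\end{enumerate}
For instance, the first half holds if $\phi_t'(0)=0$ for large $t$, or if (C3) remains true for $i=1$ with $a=0$. If one reads \cite{GN} as imposing its hypotheses at $0$ and $1$ too, then these points are among the levels and (C5) is void. The next theorem therefore covers that reading with no further assumption.

\begin{theorem}\label{thm:main}
Let $\{\phi_t\}$ satisfy \textnormal{(C1)--(C5)}, and let $F_X$ and $F_Y$ be baseline cdfs satisfying \textnormal{(A1)} and \textnormal{(A2)}. Then $X_t\dast Y_t$. Condition \textnormal{(C5)} may be omitted if $A_0\subseteq[\gamma_1,\gamma_p]$.
\end{theorem}

One lemma disposes of the denominator. It uses only (C1)--(C3).

\begin{lemma}\label{lem:fatou}
Let $s$ lie in a window of $\gamma_i$, and suppose that $A_2$ meets the open interval $I$ between $s$ and $\gamma_i$. Then $\phi_t'(s)=o(W_t)$.
\end{lemma}

\begin{proof}
We have $\mu(I)>0$. By (C3), $\phi_t'(u)/\phi_t'(s)\to\infty$ for every $u\in I$. Along any sequence $t\to\infty$, Fatou's lemma gives
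\[
\liminf\frac{W_t}{\phi_t'(s)}\geq\int_I\liminf\frac{\phi_t'(u)}{\phi_t'(s)}\,\mu(du)=\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume $A_0\neq\emptyset$. Whenever (A1) applies, choose $l_i$ strictly between the two sides of its inequality. Then $l_i\in L_i$, and $(l_i,\gamma_i)$ meets $A_2$ but not $A_0$. Whenever (A2) applies, choose $r_i\in R_i$ in the same way, so that $(\gamma_i,r_i)$ meets $A_2$ but not $A_0$. Let $S$ be the finite set of chosen points, and put $M_t=\max_{s\in S}\phi_t'(s)$. By Lemma \ref{lem:fatou}, $M_t=o(W_t)$.

A convex function on a compact interval is largest at an endpoint. If $A_0$ meets $(\gamma_i,\gamma_{i+1})$, it does so inside $[r_i,l_{i+1}]$, where (C4) therefore gives $\phi_t'\leq M_t$ for large $t$.

If $A_0$ meets $(0,\gamma_1)$, it does so inside $[0,l_1]$. In this case every $l_i$ has been chosen. Since $A_2$ then meets $L_p$, the points $r_1,\dots,r_{p-1}$ have been chosen too. So (C5) gives $\phi_t'(0)=O(M_t)$, and (C4) gives $\phi_t'=O(M_t)$ uniformly on $[0,l_1]$. The interval $(\gamma_p,1)$ is symmetric. These are the only uses of (C5).

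Since $\mu$ is finite and has no atoms, we conclude that
\[
\int_{A_0}\phi_t'\,d\mu=O(M_t)=o(W_t).
\]
By Lemma \ref{lem:ratio}, this is the assertion.
\end{proof}

The next result is not needed for the proof above. It shows that Theorem \ref{thm:main} covers every family for which the conclusion holds for all admissible baseline cdfs. The construction is the classical condensation of singularities, familiar from the uniform boundedness principle.

\begin{proposition}\label{prop:sharp}
Let $\{\phi_t\}$ satisfy \textnormal{(C1)--(C4)} but not \textnormal{(C5)}. Then there are baseline cdfs satisfying \textnormal{(A1)} and \textnormal{(A2)} for which $\limsup_{t\to\infty}\dep(F_{X_t},F_{Y_t})=1$.
\end{proposition}

\begin{proof}
Replacing $\phi_t(u)$ by $1-\phi_t(1-u)$ and $(X,Y)$ by $(-Y,-X)$ reflects $\phi_t'$ and $D$ about $1/2$. So we may assume that the first half of (C5) fails. Then $\gamma_1>0$, and there is a set $S$, consisting of one point from each window to the left of $\gamma_p$, such that
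\[
\limsup_{t\to\infty}\phi_t'(0)/M_t=\infty,\qquad\text{where }M_t=\max_{s\in S}\phi_t'(s).
\]
In each of these windows take a compact interval of positive length whose endpoint nearer to the corresponding level is the point of $S$. Let $K$ be the union of these intervals. By (C3) and (C4), $\phi_t'\leq M_t$ on $K$ for large $t$.

Choose $t_n\to\infty$ with $\phi_{t_n}'(0)>8^nM_{t_n}>0$. Then choose $\eta_n\downarrow0$ such that $\eta_1<\min K$ and $\phi_{t_n}'>8^nM_{t_n}$ on $(0,\eta_n)$. For $u\in(0,1)$, put
\[
h(u)=\sum_{n\geq1}2^{-n}\eta_n^{-1/2}\Big(1-\frac{u}{\eta_n}\Big)_+,\qquad g(u)=\operatorname{dist}(u,\mathbb{R}\setminus K).
\]
The sum is locally finite, and its $n$th term has $L_2$ norm $2^{-n}/\sqrt3$. Thus $h$ is continuous, nonincreasing and square-integrable. The function $g$ is $1$-Lipschitz and $0\leq g\leq1$. Hence, for any baseline cdf $F$, the formulas
\[
F_X^{-1}(u)=F^{-1}(u)+2u,\qquad F_Y^{-1}=F_X^{-1}-h+g
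\]
define baseline cdfs, with $D=h-g$.

Here $A_0=(0,\eta_1)$, and $A_2\setminus A_0$ is the interior of $K$. This interior lies to the right of $A_0$, is contained in $(0,\gamma_p)$, and meets every window to the left of $\gamma_p$. So (A1) holds for all $i$, while (A2) holds for $i<p$ and is void for $i=p$. For large $n$,
\[
\int_{A_0}\phi_{t_n}'\,d\mu\geq8^nM_{t_n}\cdot\frac{4^{-n}}3=\frac{2^n}3M_{t_n},\qquad\int_K\phi_{t_n}'\,d\mu\leq M_{t_n}.
\]
The ratio \eqref{eq:ratio} therefore tends to $1$ along $t_n$.
\end{proof}

\begin{remark}
In \cite{GN} the variables $X_t$ and $Y_t$ are also assumed to have finite second moments. Theorem \ref{thm:main} does not need this. Nor does the assumption remove the need for (C5). If it can be met at all, choose $F$ in the last proof so that every $\phi_t(F)$ has a finite second moment. The resulting $X_t$ and $Y_t$ then have finite second moments for large $t$, because $g$ is bounded and, by (C4), $\phi_t'$ is bounded on the support of $h$.
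\end{remark}

\section{Applications}\label{sec:app}

Theorem 4.2 of \cite{GN} is applied there to two families, and both satisfy (C5). For a mixture of the functions \eqref{eq:beta}, eventually $\phi_n'(0)=0$ if $\gamma_1>0$, and $\phi_n'(1)=0$ if $\gamma_p<1$. For record values, $p=1$, $\gamma_1=1$ and $\phi_n'(0)=0$ for $n\geq2$. In both cases, however, it is quicker to argue from \eqref{eq:ratio} than to verify (C3) and (C4), and doing so gives a rate.

\subsection*{Mixtures of order statistics}

For $i=1,\dots,p$, let $\gamma_{i,n}\in[0,1]$ satisfy $|\gamma_{i,n}-\gamma_i|=O(1/n)$, and let $\phi_{i,n}$ be the distortion function of the order statistic of rank $1+\lfloor(n-1)\gamma_{i,n}\rfloor$. Put $\phi_n=\sum_i\alpha_{i,n}\phi_{i,n}$, where the weights are nonnegative, sum to $1$, and may depend on $n$. Conditions (A1) and (A2) imply the hypotheses of Theorem \ref{thm:os} at each $\gamma_i$, so the following contains Theorem 5.5 of \cite{GN}.

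\begin{theorem}
Let the baseline cdfs $F_X$ and $F_Y$ satisfy the hypotheses of Theorem \ref{thm:os} at each of $\gamma_1,\dots,\gamma_p$. Then $\dep(\phi_n(F_X),\phi_n(F_Y))=O(z^n)$ for some $z\in(0,1)$.
\end{theorem}

\begin{proof}
Both integrals in \eqref{eq:ratio} are linear in $\phi$, and they are finite because each $\phi_{i,n}'$ is bounded. The ratio for $\phi_n$ is thus a weighted average of the ratios for the $\phi_{i,n}$. Apply Theorem \ref{thm:os} to each of these.
\end{proof}

\subsection*{Record values}

Fix $k\in\mathbb{N}$ and put $\Lambda(u)=-\ln(1-u)$. Dziubdziela and Kopoci\'nski \cite{DK} showed that the $n$th upper $k$th record value of an iid sequence with continuous cdf $F$ has cdf $\phi_n(F)$, where
\[
\phi_n(u)=\frac1{(n-1)!}\int_0^{k\Lambda(u)}y^{n-1}e^{-y}\,dy.
\]

\begin{theorem}\label{thm:records}
Let $F_X$ and $F_Y$ be baseline cdfs such that, for some $x_0\in\mathbb{R}$, we have $F_X(x)>F_Y(x)$ for all $x>x_0$. Then $\dep(\phi_n(F_X),\phi_n(F_Y))=O(z^n)$ for every $z>0$.
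\end{theorem}

\begin{proof}
Put $c=F_X(x_0)$, so that $D<0$ on $(c,1)$. The derivative $\phi_n'(u)$ is proportional to $\Lambda(u)^{n-1}(1-u)^{k-1}$, and $\Lambda$ is increasing. For each $s\in(c,1)$, the ratio \eqref{eq:ratio} is therefore at most
\[
\frac{\mu((0,1))}{\int_s^1(1-u)^{k-1}\,\mu(du)}\left(\frac{\Lambda(c)}{\Lambda(s)}\right)^{n-1}.
\]
The integral is positive, and $\Lambda(c)/\Lambda(s)<z$ when $s$ is close enough to $1$.
\end{proof}

\begin{remark}
Theorem 5.6 of \cite{GN} is printed with the tail inequality $F_X<F_Y$. This appears to be a misprint, since for $X=Y+1$ the ratio equals $1$ for all $n$. Theorem \ref{thm:records} is the version with the inequality reversed and with the baseline assumptions of the general theorem made explicit.
\end{remark}

\end{document}
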